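\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SWeq}{\mathrm{SW}^{\mathrm{eq}}}
\newcommand{\SWopt}{\mathrm{SW}^{\mathrm{opt}}}

\title{The Complexity of Joining a Priority Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an observable M/M/1 queue with preemptive priority classes, where customers can balk and renege. If indifferent customers stay, the equilibrium is unique, and for two classes it is given by a known recursion. We prove that, when the number of classes is part of the input, deciding whether a customer joins is PSPACE-hard. This holds even if the classes differ only in their rewards, the load is arbitrarily small, and all numbers are written in unary. The corresponding promise problem for equilibria with an inverse-polynomial tolerance is PSPACE-complete. With enough classes and equal service rates, the decision at a given position can be an arbitrary function of the numbers of customers of certain classes ahead. Finally, with three distinct service rates, it is PSPACE-hard to tell whether the equilibrium attains almost all or almost none of the optimal social welfare.
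\end{abstract}

\section{Introduction}

\subsection{The Problem}

A patient who enters an emergency department must guess how many more urgent patients will overtake her. These patients will also look at the queue before deciding to stay, so her waiting time depends on their decisions.

Without priorities this difficulty does not arise: \citet{Naor} showed that customers join if and only if the queue is shorter than an explicit threshold. The case of two priority classes has been solved recently. \citet{AS} proved that, with equal service rates, a low-priority customer only needs to know her position. \citet{DS} allowed different service rates and reduced the equilibrium to a scalar recursion.

Triage scales, loyalty programs, and computer schedulers use more than two classes, and one may expect the theory to extend to them. Nobody is affected by the customers behind her, so the equilibrium can be built one class at a time, with no fixed-point problem to solve. Can it be computed efficiently, at least when service rates are equal? Can a designer estimate how much welfare it loses? We show that, for an unrestricted number of classes, both answers are negative unless $\mathrm{P}=\mathrm{PSPACE}$.

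\subsection{Our Contribution}

We use the model of \citet{DS}, changing only the number of classes. Call a game \emph{uniform} if all classes have the same arrival rate, service rate $1$, and waiting cost $1$. In such a game the classes differ only in their rewards.

Our main result is that deciding whether a customer joins is PSPACE-hard in uniform games (Theorem~\ref{th:main}). The hardness is not caused by congestion or by large numbers: the load can be arbitrarily small and the input is in unary. It persists if customers may make mistakes of inverse-polynomial size, and in that form the problem is PSPACE-complete.

The same construction shows that the position rule is special to two classes. In a uniform game with enough classes, the set of queue compositions for which a customer accepts a given position can be prescribed at will (Theorem~\ref{th:universal}).

The individual stakes in these hard decisions are small, but their social consequences can be large. With three distinct service rates, it is PSPACE-hard to distinguish games whose exact equilibrium is almost optimal from games where it loses almost all the welfare (Theorem~\ref{th:welfare}).

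The mechanism is the following. In light traffic, the decision of each class is obvious except at one position, which we call its level. A decision at that position slightly changes the waiting time of the classes that have lower priority and a higher level. To first order in the traffic, this dependence is rich enough to evaluate branching programs. To second order, a customer must also foresee what others would decide if one more customer arrived. We use this hypothetical arrival as a move in a two-player game, and a hierarchy of classes to perform backward induction.

\subsection{Related Literature}

\citet{HH03} and \citet{Has16} survey strategic queueing. \citet{CK} compared individual and social admission rules for two priority classes without reneging. \citet{AY} and \citet{HH97} let customers buy priority, which can produce multiple equilibria. \citet{AtSa} obtained approximate equilibria for several classes in many-server heavy traffic. The papers closest to ours are \citet{AS} and \citet{DS}. We use their observation that, within a class, later customers abandon first, and we use the solution of \citet{DS} for the top two classes in Section~\ref{se:welfare}.

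\citet{GHK} studied the price of anarchy in Naor's model. \citet{Has85} and \citet{SS} studied regimes that remove the inefficiency for homogeneous customers. Welfare is known to collapse when arrivals are frequent and the reward barely covers two services; see \citet[Remark~3.6]{SS}. This example is the last ingredient of our welfare theorem.

\citet{PT} proved that optimal control of queueing networks is EXP-complete. Our system has one server, a fixed discipline, and no controller. PSPACE-hardness that stems from anticipating other agents was found by \citet{PST} in sequential games and by \citet{HJMR} in Bayesian opinion exchange. Like the latter, we add one group of agents for each alternation, but we have no network in which to wire them. Expansions in the number of arrivals are a standard light-traffic tool \citep{RS}, and our reduction starts from the game Node Kayles \citep{Sch}. We are not aware of an earlier hardness result for the equilibrium of this model.

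\subsection{Organization of the Paper}

Section~\ref{se:model} presents the model. Section~\ref{se:eq} defines exact and approximate equilibria and the decision problem. Section~\ref{se:equal} deals with uniform games and Section~\ref{se:welfare} with welfare. Appendix~\ref{se:app} proves membership in PSPACE.

\subsection{Notation}

We write $\N=\{0,1,\dots\}$ and $a^+=\max\{a,0\}$. The sum of the coordinates of a vector $x$ is $|x|$, the $i$th unit vector is $\one_i$, and $\one\{\cdot\}$ is an indicator. A rational number is \emph{in unary} if its numerator and denominator are. All constants in $O(\cdot)$ are absolute.

\section{The Model}\label{se:model}

\subsection{Priority Model}

There are one server and $k$ classes. Customers of class $j$ arrive in a Poisson stream of rate $\lambda_j$ and have exponential service times of rate $\mu_j$. They pay $C_j$ per unit of time in the system and earn $R_j$ when their service ends. All parameters are positive and commonly known, and the streams and service times are independent. Class $i$ has preemptive priority over class $j$ if $i<j$. Each class is served in order of arrival.

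The \emph{state} of a class-$j$ customer is the vector $n=(n_1,\dots,n_j)$ that counts, class by class, the customers ahead of her. She observes it at all times. Her \emph{position} is $|n|+1$. After every arrival or service completion, each customer, including a newcomer, either stays or leaves for good. Leaving brings no further payoff.

These decisions are taken from the front of the queue to the back, and each customer counts only those ahead who have stayed. \citet{DS} use the opposite order. The equilibrium outcome is the same, because a customer who moves first foresees the departures ahead of her.

\subsection{One and Two Classes}\label{se:two}

In equilibrium, class~1 accepts the positions up to $N_1=\lfloor R_1\mu_1/C_1\rfloor$ \citep{Naor}. We need two facts about class~2, from \citet[Theorem~3.2, Lemma~3.4, and Corollary~3.8]{DS}. First, among the states with $n_1\le N_1$, the set where a class-2 customer stays is closed under lowering either coordinate. Second, if $N_1=1$, she stays in state $(1,n_2)$ if and only if
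\begin{equation}\label{eq:DS}
\frac{R_2}{C_2}\ge\frac1{\mu_1}+\frac{n_2+1}{\mu_2}\Bigl(1+\frac{\lambda_1}{\mu_1}\Bigr).
\end{equation}

\section{Equilibrium}\label{se:eq}

A \emph{profile} $\sigma$ consists of maps $\sigma_j:\N^j\to\{0,1\}$, where $1$ means staying. A state is \emph{settled} if all the customers that it counts stay under $\sigma$. Decisions are only ever taken in settled states.

Fix a profile and tag a class-$j$ customer, Tessa. An \emph{event} is a service completion or an arrival of a class $i<j$. Her state is a Markov chain that moves only at events. In a settled state $n$, let $U_j(n)$ be her expected payoff if she waits for the next event and then acts optimally, and let $V_j=U_j^+$. Then
\begin{equation}\label{eq:bellman}
\Bigl(\mu(n)+\sum_{i<j}\lambda_i\Bigr)U_j(n)=-C_j+\mu(n)V_j(\mathsf{s}n)+\sum_{i<j}\lambda_iV_j(\mathsf{a}_in).
\end{equation}
Here $\mu(n)$ is the rate of the customer in service, $\mathsf{s}n$ and $\mathsf{a}_in$ are the settled states that follow a completion and a class-$i$ arrival, and $V_j(\mathsf{s}0)=R_j$. This is a standard stopping problem with $0\le V_j\le R_j$. It is optimal to stay as long as $U_j\ge0$, and the expected duration of this rule is at most $R_j/C_j$.

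\begin{definition}
Let $\gamma\ge0$. A profile is a \emph{$\gamma$-equilibrium} if, for every class $j$ and settled state $n$,
\[
U_j(n)\ge\gamma\ \Longrightarrow\ \sigma_j(n)=1,
\qquad
U_j(n)<-\gamma\ \Longrightarrow\ \sigma_j(n)=0.
\]
\end{definition}

For $\gamma=0$ this is a Markov perfect equilibrium in which indifferent customers stay. The value $U_j(n)$ depends only on the decisions of the classes $i<j$ and of the class-$j$ customers with fewer than $n_j$ classmates ahead. By lexicographic induction on $(j,n_j)$, a $0$-equilibrium therefore exists and is unique on settled states. We call it \emph{the equilibrium}. It is a $\gamma$-equilibrium for every $\gamma\ge0$.

\begin{definition}
An instance of \textsc{Join} consists of a game, a tolerance $\gamma>0$, a class $j$, and a state $n$, all in unary. It is promised that, in all $\gamma$-equilibria, $n$ is settled and $\sigma_j(n)$ takes the same value. The question is whether this value is $1$.
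\end{definition}

An algorithm for the exact equilibrium decision also solves \textsc{Join}, so hardness of \textsc{Join} implies hardness of the exact problem.

\begin{proposition}\label{pr:pspace}
\textsc{Join} is in PSPACE. Moreover, in the equilibrium every settled state satisfies $n_i\le R_i\mu_i/C_i$ for all $i$.
\end{proposition}

The proof is in Appendix~\ref{se:app}. For fixed $k$ and unary input, the second statement leaves polynomially many states, so the equilibrium can be found in polynomial time by linear programming. Hence the number of classes must grow in our hardness results.

\section{Equal Service Rates}\label{se:equal}

\subsection{A Family of Uniform Games}

Fix integers $m\ge1$ and $D\ge10$, and a set of $K$ \emph{elements}. Each element $e$ is either a \emph{reader}, with a type $v\in\{1,\dots,m\}$, or a \emph{gate}, with a cutoff $c_e\ge0$. It also has an integer \emph{level} $\ell_e\ge D$, and the levels of any two elements differ by at least $D$. Let $Q\le H$ be integers such that
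\begin{equation}\label{eq:QH}
Q\ge\max\{m,\ (K+1)D,\ \max_e c_e\},\qquad H\ge D+\max_e\ell_e.
\end{equation}
We always assume that $Q$ exceeds a suitable absolute constant. Put
\[
\delta=H^{-10},\qquad \rho=m\delta.
\]

Each element is a class. The other classes are the \emph{clock} and the members of $m$ \emph{blocks}, each consisting of $1/\delta$ classes. From highest to lowest, the priority order is
\[
\text{clock},\quad\text{readers of type }1,\quad\text{block }1,\quad\dots,\quad\text{readers of type }m,\quad\text{block }m,\quad\text{gates}.
\]
The order among the gates will be specified later. Every class has arrival rate $\delta^2$, service rate $1$, and cost $1$. The blocks together arrive at rate $\rho$, and the total load is
\[
\lambda=\rho+(K+1)\delta^2\le2\rho\le2H^{-9}.
\]

Block classes have reward $H+1$. The clock may have any reward that is at least $H+1$; we take $H+1$ except in Section~\ref{se:welfare}. A reader $e$ has reward $\ell_e-1/2$. For a gate $j$ of level $L$, define
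\begin{align}
\nu(p)&=\rho+\delta^2\bigl(1+\#\{\text{elements }e\text{ with priority over }j:\ \ell_e>p\}\bigr),\nonumber\\
\Delta(p)&=1+\nu(p)\Delta(p+1)\quad(1\le p\le L),\qquad\Delta(L+1)=0,\label{eq:Delta}\\
\varphi(p)&=\textstyle\sum_{q=p+1}^{L}\Delta(q)\quad(0\le p\le L+1).\nonumber
\end{align}
The reward $R_j$ is $\varphi(0)+\delta^2c_j$, rounded down to a multiple of $\delta^4$. A customer with reward $\varphi(0)$ would be indifferent at position $L$ if she were overtaken at rate $\nu(p)$ in position $p$ and nobody ahead reneged. Since $1\le\Delta(p)\le1+4\rho$ for $p\le L$, we have $|R_j-L|\le1/2$.

In the rest of this section, $\sigma$ is an arbitrary $\delta^3$-equilibrium.

\begin{lemma}\label{le:position}
In a settled state, a customer with reward $R$ and position $p$ has $U\ge1/16$ if $p\le R-1/4$, and $U\le-1/16$ if $p\ge R+1/4$. A service completion never causes reneging.
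\end{lemma}

\begin{proof}
We use induction on $(j,n_j)$. By the induction hypothesis, a class-$i$ customer ahead of Tessa has position below $R_i+1/4$. After a completion his position is below $R_i-3/4$, so he stays. Thus a completion lowers Tessa's position by exactly one.

For the clock this gives $U=\max\{R-p,-1\}$, as required. For the other classes $R\le H+1$. If Tessa never leaves, her expected sojourn is at most $p/(1-\lambda)$, by comparison with an M/M/1 queue. Hence $p\le R-1/4$ implies $U\ge1/4-2\lambda R\ge1/16$.

For the other bound let $h(p)=(R-(1-\lambda R)p)^+$. A completion raises $h$ by at most $1-\lambda R$, and an arrival raises it by at most $R$. So $h$ minus the elapsed time is a supermartingale. As $h\ge0$ and $h(0)=R$, we get $V\le h$. If $p\ge R+1/4$, then $h(p-1)\le3/4+\lambda R^2$. The right side of \eqref{eq:bellman} is then at most $-1/4+\lambda R^2+\lambda R\le-1/8$, and $U\le-1/16$.
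\end{proof}

Thus clock and block customers stay at all positions up to $H$. A reader $e$ stays exactly at the positions below $\ell_e$. A gate $e$ stays below $\ell_e$ and leaves above it. It remains to determine what a gate does at its level.

\subsection{The Payoff of a Gate}

Let $x$ be a vector that counts the customers of each block class, and let $S_v(x)$ be their number in blocks $v,\dots,m$. Denote by $[p,x]$ the state made of these customers and $p-1-|x|$ clock customers. It is settled if $p\le H$. For $|x|\le D-1$, the \emph{output} of an element $e$ is
\[
o_e(x)=\begin{cases}S_v(x)&\text{if $e$ is a reader of type $v$},\\ \sigma_e([\ell_e,x])&\text{if $e$ is a gate}.\end{cases}
\]
If the queue is $[p,x]$, an arriving reader of type $v$ is offered position $p-S_v(x)$, and an arriving gate is offered position $p$. In both cases
\begin{equation}\label{eq:open}
e\text{ joins}\iff p<\ell_e+o_e(x).
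\end{equation}

Write $e\prec j$ if the element $e$ has higher priority and lower level than the gate $j$. For a function $f$ of $x$, let
\[
\partial f(x)=\delta\sum_i\bigl(f(x+\one_i)-f(x)\bigr),
\]
where $i$ ranges over the $m/\delta$ block classes.

\begin{proposition}\label{pr:key}
For every gate $j$ of level $L$ and every $x$ with $|x|\le D-2$,
\begin{equation}\label{eq:key}
\delta^{-2}U_j([L,x])=c_j-\sum_{e\prec j}o_e(x)-\delta\sum_{e\prec j}(L-\ell_e)\,\partial o_e(x)+O(\rho Q^2).
\end{equation}
\end{proposition}

\begin{proof}
Tessa starts in $[L,x]$, waits for one event, and then stays as long as $U_j\ge0$. By Lemma~\ref{le:position} she never stays at a position above $L$, and she leaves unserved only at positions $L$ and $L+1$, where $\varphi=0$.

\emph{Step 1: an identity.} The events are generated by an i.i.d.\ sequence. Each term is a completion with probability $\theta=1/(1+\sum_{i<j}\lambda_i)=1-O(\rho)$, and an arrival of a given class $i<j$ with probability $\theta\delta^2$. The mean time between events is $\theta$.

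Call the first $L+6$ terms the \emph{history}. Give weight $0$ to a completion, weight $1$ to a block arrival, and weight $2$ to any other arrival. A term has weight $1$ with probability at most $H\delta$, and weight $2$ with probability at most $H\delta^2$. Hence
\begin{equation}\label{eq:weight}
\Prob(\text{the history has total weight}\ge r)=O\bigl((H^2\delta)^r\bigr),\qquad r\le4.
\end{equation}
Let $\kappa$ be the first event at which Tessa is served, or she leaves, or the accumulated weight is at least $4$. A history with at most three arrivals contains enough completions to serve her, so $\kappa\le L+6$.

Let $p_s$ be her position after $s$ events, with $p_s=0$ if she has been served. Among the elements with priority over $j$, let $\xi_s$ be the number that would join at this moment, minus the number with $\ell_e>p_s$. Newcomers then join ahead of her at rate $\nu(p_s)+\delta^2\xi_s$. Let $G$ be the total increase of $\varphi(p_s)$, up to event $\kappa$, caused by customers who renege ahead of her. Each of them contributes between $0$ and $2$. Apart from this contribution, the conditional mean of $\varphi(p_{s+1})-\varphi(p_s)-\theta$ is, by \eqref{eq:Delta},
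\[
\theta\bigl[\Delta(p_s)-(\nu(p_s)+\delta^2\xi_s)\Delta(p_s+1)-1\bigr]=-\theta\delta^2\xi_s\Delta(p_s+1).
\]
Let $V^{(\kappa)}$ be her value after event $\kappa$. We have $U_j([L,x])=\E V^{(\kappa)}-\theta\,\E\kappa$ and $\varphi(p_0)=0$. Therefore
\begin{equation}\label{eq:identity}
U_j([L,x])=\E\bigl[V^{(\kappa)}-\varphi(p_\kappa)\bigr]+\E G-\delta^2\,\E\sum_{s<\kappa}\theta\,\xi_s\Delta(p_s+1).
\end{equation}

\emph{Step 2: the first term.} The difference $V^{(\kappa)}-\varphi(p_\kappa)$ equals $\delta^2c_j+O(\delta^4)$ if Tessa is served, and $0$ if she leaves. Otherwise it is $O(H)$ and the weight is at least $4$, so this case contributes $O(H^9\delta^4)=O(\delta^3)$.

She can leave only at an arrival that finds her at position $L-1$ or $L$. Either this arrival is one of the first two events, or the history has two or more arrivals. So she is served by event $\kappa$ with probability $1-O(\rho)$, and the first term is $\delta^2(c_j+O(\rho Q))$.

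\emph{Step 3: the second term.} Histories of weight at least $4$ contribute $O(\delta^3)$, as above. Ahead of Tessa only element customers can renege, and only at an arrival. In a history of weight at most $3$ this requires one arrival of an element $e$, one later block arrival, and no other arrival. Moreover, the element customer must be offered position $\ell_e-1$ or $\ell_e$, and the block arrival must be one of the next two events; otherwise he is not pushed to a position $\ell_e$ or higher. Only completions precede his arrival, so there are at most two moments when he is offered such a position. The total probability is at most $K\cdot2\delta^2\cdot2\rho$. Hence $\E G=O(\delta^2\rho Q)$.

\emph{Step 4: the third term.} Since $|\xi_s|\le K$, histories of weight at least $2$ contribute $O(H^6\delta^2)=O(\delta)$ to the last expectation in \eqref{eq:identity}. In the other histories only clock and block customers are ahead of Tessa. By \eqref{eq:open}, in a state $[p,x']$ we have $\xi_s=\xi(p,x')$, where
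\[
\xi(p,x')=\sum_{e\prec j}\one\{\ell_e\le p<\ell_e+o_e(x')\}.
\]
This vanishes unless $D\le p\le L-2$, and $\sum_p\xi(p,x')=\sum_{e\prec j}o_e(x')\le Q$. Replacing $\theta\Delta(p_s+1)$ by $1$ thus costs $O(\rho Q)$. Block customers are served only when no clock customer is left. From then on Tessa's position stays below $D$, so their departures can be ignored.

If nobody arrives before she is served, then $\sum_s\xi_s=\sum_{e\prec j}o_e(x)$. Suppose instead that the only arrival is of block class $i$ and finds her at position $a$. This history has probability $\delta^2(1+O(\rho H))$. If $a\le L-2$, she visits the positions $L,\dots,a$ with $x$, and then $a+1,\dots,1$ with $x+\one_i$. The sum changes by
\[
\sum_{p\le a+1}\xi(p,x+\one_i)-\sum_{p\le a-1}\xi(p,x).
\]
If $a\in\{L-1,L\}$, the change is $O(Q)$. When these changes are added over $a$, each unit of the output of $e$ is counted $L-\ell_e+O(D)$ times. The result is
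\[
\sum_{e\prec j}(L-\ell_e)\bigl(o_e(x+\one_i)-o_e(x)\bigr)+O(Q^2).
\]
We multiply by $\delta^2$ and add over the $m/\delta$ block classes. The factors $1+O(\rho H)$ cause a further error $O(\rho^2H^2Q)=O(\delta)$. So the last expectation in \eqref{eq:identity} equals
\[
\sum_{e\prec j}o_e(x)+\delta\sum_{e\prec j}(L-\ell_e)\,\partial o_e(x)+O(\rho Q^2).\qedhere
\]
\end{proof}

\begin{corollary}\label{co:gate}
If $c_j$ is an odd multiple of $1/2$ and $|x|\le D-2$, then $o_j(x)=1$ if and only if $\sum_{e\prec j}o_e(x)<c_j$.
\end{corollary}

\begin{proof}
Outputs are integers, and the last two terms in \eqref{eq:key} are $O(H^{-7})$. Hence $U_j([L,x])$ has the stated sign, and its absolute value is at least $\delta^2/4>\delta^3$.
\end{proof}

\subsection{Programs and Arbitrary Joining Rules}

A \emph{program} is a sequence of steps. Each step is either one reader or a finite set of gates, called a \emph{layer}. Elements of earlier steps get lower levels, and gates of earlier steps get higher priority. Within a layer, gates of higher priority get \emph{higher} levels. Consequently, $e\prec j$ if and only if $e$ belongs to an earlier step than $j$. The \emph{total} of a program at $x$ is the sum of the outputs of its elements.

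We simulate oblivious branching programs, which we call \emph{machines}. A machine has internal states $0,\dots,W-1$ and starts in a state determined by a bit $z$. It reads $S_{v_1}(x),\dots,S_{v_r}(x)$, for a fixed list of $r\ge1$ indices. After each reading it updates its state by a table, which may differ from one reading to the next. Its last state is a bit, called its answer.

\begin{lemma}\label{le:machine}
Given a machine and $b\in\N$, one can construct in polynomial time a program with $O(rD^2W^2)$ elements, and an integer $b'\ge b$ with $b'-b=O(rD^2W^2)$, such that the following holds. Suppose the program is appended to one whose total at $x$ is $b+z$, where $z\in\{0,1\}$ and $|x|\le D-2$. Then the new total is $b'$ plus the answer of the machine. The new cutoffs lie in $[0,b'+1]$, and the construction does not depend on the levels, on $Q$, or on $H$.
\end{lemma}

\begin{proof}
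We first show that two layers apply any table $f:\{0,\dots,a\}\to\{0,\dots,a\}$. Let the current total be $b+y$ with $0\le y\le a$, and put $\hat b=b+a(a+1)$.

For each $s=1,\dots,a$, the first layer has $a+1$ gates with cutoff $b+s-1/2$. By Corollary~\ref{co:gate}, those with $s>y$ output $1$ and the others output $0$. The total becomes
\[
b+y+(a+1)(a-y)=\hat b-ay.
\]
Let $g(s)=as+f(s)$ and $g(-1)=0$. This function is nondecreasing. For each $s=0,\dots,a$, the second layer has $g(s)-g(s-1)$ gates with cutoff $\hat b-as+1/2$. Exactly those with $s\le y$ output $1$. The total becomes $\hat b-ay+g(y)=\hat b+f(y)$. At most $2a(a+1)$ gates were used.

Now take $a=DW$, and represent the internal state $q$ by a total equal to a known constant plus $Dq$. One table turns $z$ into the initial state. A reader of type $v$ turns $Dq$ into $Dq+S_v(x)$, which determines both $q$ and $S_v(x)$. Another table then produces the next state or, at the end, the answer.
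\end{proof}

\begin{theorem}\label{th:universal}
Let $m,d\ge1$, let $\eta>0$, and let $A$ be any subset of $\{a\in\N^m:|a|\le d\}$. There are a uniform game with load at most $\eta$, classes $1<i_1<\dots<i_m<k$, and a position $L>d$ with the following property. Whenever $|a|\le d$, the state with $a_v$ customers of class $i_v$ for each $v$, and $L-1-|a|$ customers of class~$1$, is settled in the equilibrium. A class-$k$ customer stays in this state if and only if $a\in A$.
\end{theorem}

\begin{proof}
Take $D=\max\{10,d+2\}$ and pick $i_v$ in block $v$. A machine that remembers $S_1(x),\dots,S_m(x)$ can answer $\one\{a\notin A\}$. Apply Lemma~\ref{le:machine} with $b=z=0$, and append one gate with cutoff $b'+1/2$. This gate is class $k$, and $L$ is its level. Use the levels $D,2D,\dots$ and take $Q$ and $H$ large. Corollary~\ref{co:gate} gives the result.
\end{proof}

For instance, with $m=1$, a customer at position $L$ may stay exactly when the number $a\le d$ of class-$i_1$ customers ahead of her is prime.

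\subsection{Hardness}

So far we have neglected the third term of \eqref{eq:key}. It is weighted by distances between levels, so a long gap between levels makes it exceed the error term. This lets a gate look one arrival ahead.

\begin{theorem}\label{th:main}
\textsc{Join} is PSPACE-complete. For every fixed $\eta>0$, it is PSPACE-hard even for uniform games with load at most $\eta$, a customer of the last class, and a state that contains only customers of class~$1$. Under the same restrictions and with unary input, deciding whether this customer joins in the exact equilibrium is PSPACE-hard.
\end{theorem}

\begin{proof}
Membership is Proposition~\ref{pr:pspace}. In Node Kayles, two players start from the empty set and take turns adding a new vertex of a given graph, keeping the set independent. A player who cannot move loses. Deciding whether the first player wins is PSPACE-complete \citep{Sch}.

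Let the vertices be $1,\dots,m$, with one block for each, and let $D=\max\{10,m+2\}$. Put $S_{m+1}=0$, so that block $v$ has $\bar x_v=S_v(x)-S_{v+1}(x)$ customers. Let $\chi_t(x)$ indicate that $\bar x$ is the incidence vector of an independent set of size $t$. Let $w_t(x)$ indicate that, in addition, this set is losing for the player about to move. Thus $w_t(x)=0$ unless $|x|=t$, and $w_{m+1}=0$.

For $|x|\le t$, the number $\partial w_{t+1}(x)$ is a nonnegative integer. When $\chi_t(x)=1$ it counts the winning moves. Hence
\begin{equation}\label{eq:kayles}
w_t(x)=\chi_t(x)\,\one\{\partial w_{t+1}(x)=0\},\qquad|x|\le t.
\end{equation}
We have $\chi_t(x)=1$ exactly when $S_1(x)=t$, $\bar x_v\le1$ for every vertex, and $\bar x_u+\bar x_v\le1$ for every edge. Each condition concerns a signed sum of at most four of the $S_v(x)$. A machine that stores a flag and a partial sum therefore answers $z\chi_t(x)$, with $W=O(D)$ and $r=O(m^2)$.

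\emph{Construction.} The program consists of stages $t=m,m-1,\dots,0$, in this order. Set $b_{m+1}=0$. Stage $t$ starts with a single gate, its \emph{forecaster}, with cutoff $b_{t+1}+\delta\Lambda/2$, where $\Lambda\le H$ is chosen below. It continues with the program of Lemma~\ref{le:machine} for $b=b_{t+1}$ and the machine that answers $z\chi_t(x)$. Let $b_t$ be the resulting $b'$. After stage $0$ comes a \emph{final gate} with cutoff $b_0+1/2$.

The numbers $K$ and $b_0$ are polynomial in $m$ and do not depend on $\Lambda$ or $H$. All cutoffs are at most $b_0+1$. So we can choose $Q$ polynomial in $m$, as in \eqref{eq:QH}, and with $2Q^{-9}\le\eta$. Put
\[
\Lambda=Q^4,\qquad H=(m+1)\Lambda.
\]
Stage $t$ uses the levels $(m-t)\Lambda+D$, $(m-t)\Lambda+2D$, and so on, all at most $(m-t)\Lambda+Q$. The level of the final gate is $D$ above the last level of stage $0$. The number of classes, and all numerators and denominators, are polynomial in $m$. The rewards are computed from \eqref{eq:Delta} in polynomial time.

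\emph{Correctness.} Let $y_t(x)$ be the total of stages $m,\dots,t$, with $y_{m+1}=0$. We claim that, in every $\delta^3$-equilibrium,
\begin{equation}\label{eq:claim}
y_t(x)=b_t+w_t(x)\qquad\text{whenever }|x|\le t.
\end{equation}
This holds for $t=m+1$. Fix $t\le m$, assume the claim for all $u>t$, and let $|x|\le t$. The hypothesis applies to $x$ and to every $x+\one_i$. It gives $y_{t+1}(x)=b_{t+1}$ and $\partial y_u(x)=\partial w_u(x)$ for $u>t$. The latter vanishes for $u\ge t+2$.

Let $j$ be the forecaster of stage $t$ and $L$ its level. The outputs of stage $u$ add up to $y_u-y_{u+1}$, and $L-\ell_e=(u-t)\Lambda+O(Q)$ for each of its elements. Also $\sum_e|\partial o_e(x)|\le mQ$. Therefore
\[
\sum_{e\prec j}(L-\ell_e)\,\partial o_e(x)=\Lambda\,\partial w_{t+1}(x)+O(mQ^2).
\]
Since $m\le Q$, Proposition~\ref{pr:key} yields
\[
\delta^{-3}U_j([L,x])=Q^4\bigl(\tfrac12-\partial w_{t+1}(x)\bigr)+O(Q^3).
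\]
The right side exceeds $1$ if $\partial w_{t+1}(x)=0$, and is below $-1$ otherwise. So the forecaster outputs $z=\one\{\partial w_{t+1}(x)=0\}$, and the total after it is $b_{t+1}+z$. Lemma~\ref{le:machine} and \eqref{eq:kayles} now give \eqref{eq:claim}.

In particular, $y_0(0)=b_0+w_0(0)$. Let $L$ now be the level of the final gate. By Corollary~\ref{co:gate}, this gate stays in $[L,0]$ if and only if $w_0(0)=0$, that is, if and only if the first player wins. This holds in every $\delta^3$-equilibrium, so the promise is satisfied with $\gamma=\delta^3$.
\end{proof}

\begin{remark}
Theorem~\ref{th:universal} and the hardness in Theorem~\ref{th:main} also hold if reneging is forbidden. Lemma~\ref{le:position} then follows because the expected sojourn lies between $p$ and $p/(1-\lambda)$, and equals $p$ for the clock. Start the recursion \eqref{eq:Delta} from $\Delta(L+5)=0$, and define $\varphi$ by $\varphi(L)=0$ and $\varphi(p-1)-\varphi(p)=\Delta(p)$. In the proof of Proposition~\ref{pr:key}, Tessa now never leaves, her position up to event $\kappa$ is at most $L+4$, and $G=0$. The remaining estimates are unchanged.
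\end{remark}

\section{Different Service Rates and Social Welfare}\label{se:welfare}

\emph{Social welfare} is the long-run average of rewards minus waiting costs, per unit of time. Let $\SWeq$ be its value in the equilibrium. It is well defined, because the chain is finite by Proposition~\ref{pr:pspace} and can always reach the empty state. Let $\SWopt$ be the best value for a planner who can reject customers, remove them, and choose whom to serve.

\begin{theorem}\label{th:welfare}
Fix $\eta\in(0,1/2)$. Given a game in unary, with any number of classes and three distinct service rates, it is PSPACE-hard to distinguish between
\[
\SWeq\ge(1-\eta)\,\SWopt\qquad\text{and}\qquad\SWeq\le\eta\,\SWopt.
\]
The same holds if the planner must respect the priority order.
\end{theorem}

The state in Theorem~\ref{th:main} is rarely visited. We add a top class of long jobs, which makes long queues recur, and a bottom class whose behavior is very sensitive to the idle time that the others leave.

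\begin{proof}
Call \emph{base game} the game in the proof of Theorem~\ref{th:main}, without the final gate. Let $\lambda$ be its load, $w=w_0(0)$, and $M=H-3$. Give the clock the reward $R_1=\delta^{-5}+M+1/2$. Add a class $0$ of \emph{long jobs} above all others, and a class $*$ below all others, with
\[
\lambda_0=\delta^6,\quad\mu_0=\delta^5,\quad R_0=\tfrac32\delta^{-5},\qquad
\lambda_*=1,\quad\mu_*=\delta^9,\qquad C_0=C_*=1.
\]
The reward $R_*$ is chosen in Step~3. The classes other than $*$ form the \emph{upper system}.

\emph{Step 1: equilibrium of the upper system.} At most one long job is present. By \eqref{eq:DS}, exactly the first $M$ clock customers stay behind it. When it is absent, clock customers stay up to some position $M'$, by Section~\ref{se:two}. Never leaving from position $p$ yields $R_1-(1+\delta)p$, so $M'\ge H+1$. Proposition~\ref{pr:pspace} gives $M'\le R_1$. This threshold is the equilibrium rule of a clock with reward $M'+1/2$ in the base game.

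Every other base class has reward at most $H+1$. Waiting behind a long job earns such a customer at most $(H+1)\delta^5<1$ per unit of time, so she leaves. For her, a long job is thus a termination at rate $\delta^6$. Her value and her optimal expected sojourn are $O(H)$, so this changes $U$ by $O(\delta^6H^2)<\delta^3$.

Hence the equilibrium, restricted to states without a long job, is a $\delta^3$-equilibrium of the base game with clock reward $M'+1/2$. From now on the base game is played with this profile. By \eqref{eq:claim},
\begin{equation}\label{eq:total}
\sum_eo_e(0)=b_0+w.
\end{equation}

\emph{Step 2: the idle probability.} Let $\pi$ be the stationary probability that the upper system is empty. Periods with a long job, of mean $\delta^{-5}$, alternate with periods without one, which are exponential with rate $\delta^6$. When a long job ends, only clock customers are present, and there are at most $M$ of them. There are exactly $M$ with probability at least $(1+\delta^3)^{-M}\ge1-H\delta^3$.

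Let $T$ be the time that the base game needs to empty from this random state. Let $I$ be the expected idle time of the base game, started empty and stopped at an independent exponential time of rate $\delta^6$. By lack of memory and the renewal-reward theorem,
\begin{equation}\label{eq:pi}
\pi=\frac{I\ \E e^{-\delta^6T}}{\delta^{-6}+\delta^{-5}}.
\end{equation}

To estimate $T$, first start from exactly $M$ clock customers. Let $Y$ count the customers who balk or renege before $T$. The expected number of completions is $\E T$, so
\[
\E T=M+\lambda\,\E T-\E Y.
\]
Weigh the first $M+4$ events as in Proposition~\ref{pr:key}. If the weight is at most $2$, the queue empties during these events. In that case $Y=1$ if the only arrival is an element that balks, and $Y=0$ otherwise. By \eqref{eq:open}, there are $M+2-\ell_e-o_e(0)$ such histories for the element $e$, each of probability $\delta^2(1+O(\rho H))$.

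Weight at least $3$ has probability $O(H^6\delta^3)$. Given the first $M+4$ events, the expected number of arrivals before $T$ is $O(H)$, and this number bounds $Y$. Thus
\[
\E Y=\delta^2\sum_e\bigl(M+2-\ell_e-o_e(0)\bigr)+O(H^7\delta^3).
\]
The chance of starting with fewer than $M$ customers changes $\E T$ by $O(H^2\delta^3)$. Using \eqref{eq:total}, we obtain
\begin{equation}\label{eq:T}
\E T=T^\circ+\delta^2\bigl(w-\tfrac12+O(1/H)\bigr),\qquad
T^\circ=\frac{M+\delta^2\bigl(b_0+\frac12-\sum_e(M+2-\ell_e)\bigr)}{1-\lambda}.
\end{equation}
Comparison with an M/M/1 queue gives $\E T^2=O(H^2)$. Hence $\E e^{-\delta^6T}=1-\delta^6\,\E T+O(\delta^{12}H^2)$.

To estimate $I$, let $I^\circ$ be the same quantity for the M/M/1 queue in which everybody stays. A first-step argument gives
\[
I^\circ=\frac1{\delta^6+\lambda-\lambda B},
\]
where $B$, the Laplace transform of a busy period at $\delta^6$, is the smaller root of $\lambda B^2-(1+\lambda+\delta^6)B+1=0$. Started empty, this queue is stochastically shorter than in stationarity, so $(1-\lambda)\delta^{-6}\le I^\circ\le\delta^{-6}$.

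Drive both queues with the same arrivals and potential completions. Expected idle time equals the expected number of unused completions. Therefore $I-I^\circ$ lies between $0$ and the expected number of customers who leave unserved. Everybody stays at positions up to $9$, so customers leave unserved only at arrivals that find at least $9$ customers. By the stationary bound, they do so at rate $O(\lambda^{10})=O(\delta^9)$. Hence $I=I^\circ(1+O(\delta^9))$.

Substituting these estimates into \eqref{eq:pi} gives
\begin{equation}\label{eq:pi2}
\pi=\pi^\circ\Bigl(1-\delta^8\bigl(w-\tfrac12+O(1/H)\bigr)\Bigr),\qquad
\pi^\circ=\frac{I^\circ(1-\delta^6T^\circ)}{\delta^{-6}+\delta^{-5}}=1-O(\rho).
\end{equation}
The number $\pi^\circ$ is explicit and does not involve $w$.

\emph{Step 3: the bottom class.} Let $R_*$ be an integer within $1$ of $\delta^{-9}(1+1/\pi^\circ)$. It can be computed in polynomial time, and $\mu_*R_*=2+O(\rho)$. By \eqref{eq:pi2}, the number $F=R_*-\delta^{-9}/\pi$ satisfies
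\begin{equation}\label{eq:F}
\mu_*F=1-\delta^8\bigl(w-\tfrac12+O(1/H)\bigr).
\end{equation}

Suppose that the first class-$*$ customer never leaves. Starting with the upper system empty, she needs on average $\delta^{-9}$ units of its idle time, which take $\delta^{-9}/\pi$ units of time. Her payoff is $F$. Every settled state of the upper system holds expected work $O(\delta^{-5})$, and its load is below $1/2$. So from any state her payoff is $F-O(\delta^{-5})>0$. She therefore always stays, and her value with the upper system empty is $F$.

The second class-$*$ customer pays $1$ per unit of time, and obtains the value $F$ when the first is served. This occurs at rate $\mu_*$ while the upper system is empty, and never otherwise. If $w=1$, then $\mu_*F<1$ by \eqref{eq:F}, and she never joins. If $w=0$, then $\mu_*F>1$, and she joins and stays whenever the upper system is empty.

Consider the states where the upper system is empty and fewer than $2-w$ class-$*$ customers are present. This set is entered only when the upper system empties or a class-$*$ service ends, so at long-run rate $O(\rho)$. It is left within mean time $2$, since $\lambda_*=1$. Its stationary probability is thus $O(\rho)$. Because $\pi=1-O(\rho)$, class $*$ earns rewards at rate $2+O(\rho)$ in both cases. Its cost rate is at most $1$ if $w=1$, and at least $2-O(\rho)$ if $w=0$.

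\emph{Step 4: welfare.} Multiply the rewards and costs of all upper classes by $\delta^4$. This changes no decision. Under any policy these classes now contribute at most $\sum_{i\ne*}\lambda_iR_i=O(\delta)$ to welfare, and in the equilibrium their contribution is nonnegative. Hence
\[
\SWeq\ge1-O(\rho)\quad\text{if }w=1,\qquad\qquad\SWeq=O(\rho)\quad\text{if }w=0.
\]
Under any policy, class $*$ contributes at most $\mu_*R_*-1=1+O(\rho)$. A planner obtains $1-O(\rho)$, without violating priorities, by rejecting all upper classes and admitting one class-$*$ customer at a time. So $\SWopt=1+O(\rho)$ for both kinds of planner.

Since $\rho\le Q^{-9}$, a large enough $Q$ gives the stated gap. All parameters have polynomial size in unary, and the service rates are $\delta^5$, $1$, and $\delta^9$.
\end{proof}

\begin{corollary}
Unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time algorithm approximates $\SWeq$, or the price of anarchy $\SWopt/\SWeq$, within any constant factor, for games with an unrestricted number of classes and three distinct service rates.
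\end{corollary}

\begin{proof}
In the games just constructed, $\SWopt=1+O(\rho)$, while $\SWeq$ is either $1+O(\rho)$ or $O(\rho)$, and $\rho$ can be made arbitrarily small.
\end{proof}

\begin{remark}
These are worst-case results, and the polynomials in the reductions have high degree. We have not shown that the exact equilibrium decision can be computed in polynomial space. We also do not know whether Theorem~\ref{th:welfare} holds with a single service rate.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Adiri and Yechiali(1974)]{AY}
Adiri, I. and Yechiali, U. (1974). Optimal priority-purchasing and pricing decisions in nonmonopoly and monopoly queues. \emph{Operations Research}, 22.

\bibitem[Af\`eche and Sarhangian(2026)]{AS}
Af\`eche, P. and Sarhangian, V. (2026). Rational abandonment from observable priority queues: equilibrium strategy, performance, and pricing implications. \emph{Management Science}. doi:10.1287/mnsc.2023.01924.

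\bibitem[Atar and Saha(2016)]{AtSa}
Atar, R. and Saha, S. (2016). An $\varepsilon$-Nash equilibrium with high probability for strategic customers in heavy traffic. \emph{Mathematics of Operations Research}. doi:10.1287/moor.2016.0820.

\bibitem[Chen and Kulkarni(2007)]{CK}
Chen, F. and Kulkarni, V.~G. (2007). Individual, class-based, and social optimal admission policies in two-priority queues. \emph{Stochastic Models}, 23.

\bibitem[D'Andrea and Scarsini(2025)]{DS}
D'Andrea, M. and Scarsini, M. (2025). Strategic queues with priority classes. arXiv:2502.05906. Numbering follows the version of November 2026.

\bibitem[Gilboa-Freedman et~al.(2014)]{GHK}
Gilboa-Freedman, G., Hassin, R., and Kerner, Y. (2014). The price of anarchy in the Markovian single server queue. \emph{IEEE Transactions on Automatic Control}, 59.

\bibitem[Hassin(1985)]{Has85}
Hassin, R. (1985). On the optimality of first come last served queues. \emph{Econometrica}, 53.

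\bibitem[Hassin(2016)]{Has16}
Hassin, R. (2016). \emph{Rational Queueing}. CRC Press.

\bibitem[Hassin and Haviv(1997)]{HH97}
Hassin, R. and Haviv, M. (1997). Equilibrium threshold strategies: the case of queues with priorities. \emph{Operations Research}, 45.

\bibitem[Hassin and Haviv(2003)]{HH03}
Hassin, R. and Haviv, M. (2003). \emph{To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems}. Kluwer.

\bibitem[H\k{a}z\l{}a et~al.(2018)]{HJMR}
H\k{a}z\l{}a, J., Jadbabaie, A., Mossel, E., and Rahimian, M.~A. (2018). Reasoning in Bayesian opinion exchange networks is PSPACE-hard. arXiv:1809.01077.

\bibitem[Naor(1969)]{Naor}
Naor, P. (1969). The regulation of queue size by levying tolls. \emph{Econometrica}, 37.

\bibitem[Paes Leme et~al.(2012)]{PST}
Paes Leme, R., Syrgkanis, V., and Tardos, \'E. (2012). The curse of simultaneity. In \emph{Innovations in Theoretical Computer Science}.

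\bibitem[Papadimitriou and Tsitsiklis(1999)]{PT}
Papadimitriou, C.~H. and Tsitsiklis, J.~N. (1999). The complexity of optimal queuing network control. \emph{Mathematics of Operations Research}, 24.

\bibitem[Reiman and Simon(1989)]{RS}
Reiman, M.~I. and Simon, B. (1989). Open queueing systems in light traffic. \emph{Mathematics of Operations Research}, 14.

\bibitem[Scarsini and Shmaya(2024)]{SS}
Scarsini, M. and Shmaya, E. (2024). A characterization of universally optimal queueing regimes. arXiv:2401.13812. Numbering follows the version of July 2026.

\bibitem[Schaefer(1978)]{Sch}
Schaefer, T.~J. (1978). On the complexity of some two-person perfect-information games. \emph{Journal of Computer and System Sciences}, 16.

\end{thebibliography}

\appendix
\section{Additional Proofs}\label{se:app}

\begin{proof}[Proof of Proposition~\ref{pr:pspace}]
Let $N$ be the input length. Then $k\le N$, $\gamma\ge1/N$, and all parameters lie in $[1/N,N]$. We construct one $\gamma$-equilibrium that can be evaluated in polynomial space. By the promise, this is enough.

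Suppose that $\sigma_1,\dots,\sigma_{j-1}$ are defined. Consider an auxiliary problem for Tessa in which the class-$j$ customers ahead of her never renege. Denote its values by $U^\circ$ and $V^\circ$. They have two properties.
\begin{itemize}
\item[(a)] They are nonincreasing in $n_j$. With fewer classmates ahead, Tessa can imitate the same stopping rule until she is served.
\item[(b)] If $(n_j+1)C_j/\mu_j>R_j$, then $U^\circ(n)<0$. Indeed, class-$j$ completions occur at rate at most $\mu_j$. The supermartingale argument of Lemma~\ref{le:position} therefore gives $V^\circ(n)\le(R_j-(n_j+1)C_j/\mu_j)^+$ for all $n$. Substitute this bound into the Bellman equation.
\end{itemize}

Let $U^T$ be the auxiliary value when Tessa must leave by event $T=4N^9$. Events occur at rate at most $N^2$, and $R_j/C_j\le N^2$. So the optimal rule lasts on average at most $1+N^4\le2N^4$ events. Truncating it loses at most $R_j\le N$, with probability at most $2N^4/T$. Hence
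\[
0\le U^\circ-U^T\le\beta,\qquad\text{where }\beta=\frac1{2N^4}.
\]
Define $\sigma_j(n)=\one\{U^T(n)\ge0\}$. By (b), every settled state has $n_j\le R_j\mu_j/C_j\le N^3$.

We show by induction on $n_j$ that $|U_j(n)-U^\circ(n)|\le\beta n_j$ for settled $n$. For $n_j=0$ the true and auxiliary problems coincide. Otherwise they coincide until a classmate ahead of Tessa is served or reneges. Let $n'$ and $n''$ be her true and auxiliary states after that event. They agree on the classes $i<j$, and $n_j'\le\min\{n_j'',n_j-1\}$.

If no classmate reneged, then $n'=n''$. If one did, every classmate behind him faced the same state and left too. That state is $n'$, so $\sigma_j(n')=0$. By (a), we then have $0\le V^\circ(n'')\le V^\circ(n')\le\beta$. In both cases the induction hypothesis gives
\[
|V_j(n')-V^\circ(n'')|\le\beta(n_j-1)+\beta.
\]
The two stopping problems thus differ only in terminal values, by at most $\beta n_j$, which completes the induction.

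It follows that $|U_j-U^T|\le\beta(N^3+1)\le\gamma$ on settled states, so $\sigma$ is a $\gamma$-equilibrium. The same argument without truncation, that is, with $\beta=0$, constructs the exact equilibrium and proves the bound on its settled states.

Finally, $U^T(n)$ is evaluated exactly by a depth-first recursion of depth $T$ on the Bellman equation. Each step divides by one of at most $k$ total event rates, so all numbers have polynomially many bits. Computing a transition requires calls to $\sigma_i$ only for $i<j$. These calls nest to depth at most $k$, and they involve states with at most $N+k(T+1)$ customers. The total space is therefore polynomial in $N$.
\end{proof}

\end{document}
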